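# Exact and Nearly Exact Targets for Second-Degree Zero Variance Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-variance method of Mira, Solgi and Imparato is usually run with trial polynomials of degree two. We find all distributions on $\mathbb R^d$ whose mean it then estimates with variance exactly zero. They are the translates of orthogonal products of a Gaussian law and Wishart laws on symmetric cones. For standardized targets with bounded moments and density, the classification is stable: residual standard deviation $\varepsilon$ places the target within $C\varepsilon^{1/3}$ of such a product in a Fourier metric. The exponent $1/3$ is optimal for every $d\ge2$, and $C$ must grow with $d$, even for log-concave targets. We also bound $\varepsilon$ from below, uniformly in $d$, by the amount by which the skewness tensor violates the Jordan identity.

## 1 General idea

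Consider estimating the mean $\mu$ of a distribution $\pi$ on $\mathbb R^d$ by Markov chain Monte Carlo. The zero-variance (ZV) method [1, 15] replaces an integrand $f$ by $f+H\psi/\sqrt\pi$. For the Schrödinger-type operator $H$ of [15] and $\psi=-2P\sqrt\pi$, with $P$ a polynomial, the new integrand is

$$\tilde f=f+\mathcal LP,\qquad \mathcal LP=\Delta P+\langle\nabla P,\nabla\log\pi\rangle. \tag{1}$$

The coefficients of $P$ are chosen to minimize the variance of $\tilde f$ under $\pi$. Degree two is the customary choice [20].

For a Gaussian target and linear $f$, the minimum is zero. Example 1 of [15], given there to illustrate a boundary condition, shows that it is also zero for the exponential distribution. This suggests two questions. For which targets does the second-degree ZV estimator of the mean really have zero variance? And what does a very large variance reduction reveal about the target?

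The multivariate exactness results for this estimator that we know of concern Gaussian targets; see [19] and the survey [21]. Exactness means that $\pi$ has an affine Stein kernel of the gradient type constructed in [5]. In dimension one this singles out the normal and gamma members of the Pearson family [6]. Stein identities for a given Wishart law go back to Haff [10] and have recently been developed into an approximation method [2].

A second line of research characterizes Wishart exponential families. In [11, 12] the family is assumed invariant under a prescribed group acting on a prescribed cone; the general framework is in [3]. In [4, 13] the cone is a conclusion, deduced from a homogeneous quadratic variance function or a quadratic regression property. None of these hypotheses is available here. No cone or group is given, and exactness yields at first only a rational variance function and a Stein kernel that need not be a symmetric matrix.

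This paper gives a complete list of exact targets, assuming only a finite mean (Theorem 1). It then gives a lower bound for the residual variance (Theorem 2) and a stability theorem with the optimal exponent (Theorem 3). Proofs are in Appendices A–D.

## 2 Choice of the trial functions

Throughout, $X\sim\pi$ has a finite mean and is not concentrated on a hyperplane. We write $\langle\cdot,\cdot\rangle$ for the standard inner product and $\hat\pi$ for the characteristic function.

A boundary condition is needed in (1). For any truncated Gaussian one can make $\tilde f$ constant, but the constant is in general not the mean. We impose the condition in weak form.

**Definition 1.** A polynomial $P$ of degree at most two is *admissible* if some $h\in L^1(\pi)$ satisfies

$$\mathbb E[h(X)\phi(X)]=-\mathbb E\langle\nabla P(X),\nabla\phi(X)\rangle\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^d). \tag{2}$$

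We then write $\mathcal LP=h$. The target is *exact* if for each $a\in\mathbb R^d$ there is an admissible $P_a$ such that $\langle a,X\rangle+\mathcal LP_a(X)$ is almost surely constant.

By a cutoff argument, (2) extends to bounded smooth $\phi$ with bounded gradient. Taking $\phi=1$ gives unbiasedness.

Suppose $\pi$ has a density that is positive on a regular domain and $C^1$ up to its boundary. Then (2) says that the expression in (1) is integrable and that the normal component of $\pi\nabla P$ vanishes on the boundary. The latter is implied by the condition in [15, Proposition 1].

## 3 Exact targets

A *Euclidean Jordan algebra* is here a subspace $A\subseteq\mathbb R^d$ with a commutative bilinear product $\circ$ and a unit $e$. The operators $L_x:y\mapsto x\circ y$ must be symmetric for the standard inner product and satisfy the Jordan identity

$$[L_x,L_{x^2}]=0,\qquad x^2=x\circ x .$$

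We use the following facts from [7, Chapters II–V and VII].

* **(F1)** $A$ is an orthogonal sum of simple ideals. Up to isomorphism, the simple algebras are $\mathbb R$, the Lorentz algebras, the Hermitian matrices over the reals, complex numbers or quaternions, and the $3\times3$ Hermitian octonion matrices.
* **(F2)** Every element is a linear combination of orthogonal primitive idempotents. In a simple algebra these idempotents form a connected set and have a common squared length $\gamma$. There $\langle x,y\rangle=\gamma\operatorname{tr}(x\circ y)$ and $\nabla\log\det y=y^{-1}/\gamma$.
* **(F3)** The *symmetric cone* $\Omega_A=\{e^{L_x}e:x\in A\}$ is open, convex and self-dual. It is preserved by all $e^{L_x}$ and all automorphisms. For $y\in\Omega_A$, the operator $L_y$ is positive definite.
* **(F4)** (Gindikin) Let $A$ be simple, of rank $r$ and dimension $n$. Then $(\det y)^{-p}=\int e^{-\langle y,x\rangle}\nu(dx)$ on $\Omega_A$ for a positive measure $\nu$ if and only if $p>n/r-1$ or $p$ is one of the $r$ equally spaced points from $0$ to $n/r-1$. In the first case $\nu$ has density proportional to $(\det x)^{p-n/r}$ on $\Omega_A$. In the second it is carried by $\partial\Omega_A$.

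For such $p\ne0$ and $s\in\Omega_A$, the *Wishart law* on $A$ is defined by

$$\mathbb E\,e^{\langle\theta,X\rangle}=\big(\det s/\det(s-\theta)\big)^p,\qquad \theta\in s-\Omega_A. \tag{3}$$

Let $\mathbb R^d=N\oplus A_1\oplus\dots\oplus A_k$ be an orthogonal decomposition in which the $A_j$ are simple algebras. A *Gauss–Wishart law* is a translate of the product of a nondegenerate Gaussian law on $N$ and Wishart laws on the $A_j$. The cases $k=0$ and $N=0$ are allowed.

**Theorem 1.** *A target is exact if and only if it is a Gauss–Wishart law. For the untranslated product, put $A=\bigoplus A_j$ and $s=\sum s_j$, and let $\Sigma$ be the covariance matrix. Then zero variance is attained by*

$$P_a(x)=\langle\Sigma a_N,x\rangle+\tfrac12\langle L_s^{-1}a_A,\;x_A\circ x_A\rangle , \tag{4}$$

*where subscripts denote orthogonal projections.*

For $A=\mathbb R$ and $p=1$, formula (4) gives $P=x^2/(2s)$, as in Example 1 of [15]. In general, $d$ suitable combinations of the $d(d+3)/2$ control variates suffice. No moment condition on the score is involved.

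## 4 Skewness and residual variance

Call $\pi$ *standardized* if it has mean zero and identity covariance. Standardizing never destroys exactness. Indeed, a Wishart law is a linear image of one with $s=e$, whose covariance is scalar, and standardization is unique up to an orthogonal map.

For standardized $\pi$ put

$$\varepsilon(\pi)=\sup_{|a|=1}\ \inf_{P\text{ admissible}}\ \|\langle a,X\rangle+\mathcal LP\|_{L^2(\pi)}\ \le 1 .$$

Thus $\varepsilon^{-2}$ is the factor by which the variance under $\pi$ is reduced in the least favourable direction.

Any symmetric trilinear form $T$ defines a commutative product by $\langle u\circ v,w\rangle=T(u,v,w)$, with symmetric operators $L_u$. This construction is standard in Hessian geometry [18]; for a recent use with the Jordan identity see [23]. Put

$$\|T\|=\max_{|u|=1}T(u,u,u),\qquad J(T)=\max_{|u|=1}\big\|[L_u,L_{u^2}]\big\| .$$

We call $T$ *Jordan* if $J(T)=0$; no unit is required. The *skewness tensor* of $\pi$ is

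$$T_\pi(u,v,w)=\tfrac12\,\mathbb E[\langle u,X\rangle\langle v,X\rangle\langle w,X\rangle].$$

**Theorem 2.** *Let $\pi$ be standardized, with $\mathbb E\langle u,X\rangle^8\le M$ for all unit $u$. Then*

$$\varepsilon(\pi)\ge c(M)\,J(T_\pi),$$

*where $c(M)>0$ does not depend on $d$.*

So third moments limit what quadratic trial functions can achieve. The reason is that exactness expresses the fifth cumulant through the third, and the resulting expression is a symmetric tensor only when the Jordan identity holds.

## 5 Stability and optimal exponent

We compare standardized laws in the Fourier metric of [8],

$$d_F(\pi,w)=\sup_{\xi\ne0}\frac{|\hat\pi(\xi)-\hat w(\xi)|}{|\xi|^2}.$$

The main step is algebraic.

**Proposition 1.** *For every symmetric trilinear form $T$ on $\mathbb R^d$ there is a Jordan form $T'$ with $\|T-T'\|\le C(d)\,J(T)^{1/3}$.*

**Theorem 3.** *Let $\pi$ be standardized, with density at most $M$ and $\mathbb E\langle u,X\rangle^8\le M$ for all unit $u$. Then there is a standardized Gauss–Wishart law $w$ with*

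$$d_F(\pi,w)\le C(d,M)\,\varepsilon(\pi)^{1/3}. \tag{5}$$

Standardized log-concave targets satisfy these hypotheses with $M$ depending only on $d$ [14, Section 5]. For them the constant in (5) is some $C(d)$.

**Proposition 2.** *Within the class of log-concave targets:*

1. *for each $d\ge2$, the exponent $1/3$ in (5) cannot be increased;*
2. *necessarily $C(d)\ge c\,d^{1/6}$ for large $d$, with $c>0$ absolute.*

The first part rests on the following example, and the second on Section 6.3.

**Example 1.** On $\mathbb R^2=\mathbb C$ consider the density proportional to $e^{-V}$, where

$$V(z)=\tfrac12|z|^2-\tfrac\delta3\operatorname{Re}z^3+\tfrac{\delta^2}4|z|^4,\qquad\delta>0 .$$

It is log-concave, since $\nabla^2V\succeq(1-\delta|z|)^2I$. Also $V\ge\frac7{18}|z|^2$, which justifies expanding integrals in $\delta$. By threefold symmetry the mean is zero and the covariance is scalar; it equals $(1+O(\delta^2))I$.

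The polynomial $P_a=\langle a,z\rangle+\frac\delta2\operatorname{Re}(az^2)$ is harmonic, and $\nabla V=z-\delta\bar z^2+\delta^2|z|^2z$. Hence

$$\langle a,z\rangle+\mathcal LP_a=-\delta^3|z|^2\operatorname{Re}(az^2).$$

The standardized law $\pi_\delta$ therefore has $\varepsilon=O(\delta^3)$.

Its skewness tensor is $\delta T_*+O(\delta^2)$, with $T_*(u,v,w)=\operatorname{Re}(uvw)$. For $T_*$, the operator $[L_u,L_{u\circ u}]$ is complex multiplication by $\bar u^3-u^3$, so $J(T_*)=2$. Thus Theorem 2 is attained up to a constant, and $\varepsilon(\pi_\delta)\asymp\delta^3$. Appendix D shows that $\pi_\delta$ is at distance at least $c\delta$ from every standardized Gauss–Wishart law.

## 6 Examples

### 6.1 Normal precision model

For centred normal data in $\mathbb R^r$, the conjugate posterior of the precision matrix $W$ has density proportional to

$$(\det W)^{p-(r+1)/2}e^{-\operatorname{tr}(SW)}.$$

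Use the coordinates $w_{jj}$ and $\sqrt2\,w_{jk}$, $j<k$. For $f=\operatorname{tr}(QW)$ with $Q$ symmetric, solve $US+SU=2Q$ and take $P=\frac12\operatorname{tr}(UW^2)$. Then $\tilde f\equiv p\operatorname{tr}(QS^{-1})$, the posterior mean.

In the plain coordinates $w_{jk}$, $j\le k$, the same posterior is **not** exact when $r\ge2$. The functional $w_{11}+2w_{12}+w_{22}$ is nonnegative on the support, but its coefficient vector does not belong to the support. So the cone is not self-dual, as Theorem 1 would require. The factor $\sqrt2$ decides whether the variance vanishes.

### 6.2 Probit, logit and GARCH models

By Theorem 1, an exact target with support $\mathbb R^d$ is Gaussian. A proper flat-prior logit posterior is not Gaussian, because its score is bounded. Neither is a probit posterior: along any ray on which some likelihood factor tends to zero, its log-density is $-ct^2-k\log t+O(1)$ with $k\ge1$.

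An exact density whose support is an orthant is a product of gamma densities. The GARCH posterior of [15] is not, since its normal prior gives it Gaussian tails.

Hence none of the three applications in [15] is exact, in any linear coordinates. The first two are log-concave, so Theorems 2 and 3 apply after standardization.

### 6.3 Multinomial model

Let $m=d+1$, and let $G_1,\dots,G_m$ be independent $\Gamma(9,1)$ variables with average $\bar G$. Put $Y=9G/\bar G$. This rescaled Dirichlet posterior has log-concave density proportional to $\prod y_j^8$ on a simplex, and all quadratics are admissible.

For $\sum a_j=0$ take $P_a=\frac12\sum a_jy_j^2$. Computing (1) within the hyperplane of the simplex gives

$$\langle a,Y\rangle+\mathcal LP_a=\langle a,Y\rangle\Big(1-\frac{\bar G}{9}\cdot\frac1m\sum_j\frac8{G_j}\Big). \tag{6}$$

Both factors in the subtracted term are within $O(m^{-1/2})$ of $1$ in $L^8$. Since $Y$ and $\bar G$ are independent,

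$$\mathbb E\langle a,Y\rangle^k=\mathbb E\langle a,G\rangle^k\big/\mathbb E(\bar G/9)^k .$$

So the standardized law $\pi^{(d)}$ has marginal moments bounded uniformly in $d$. With (6), we obtain

$$\varepsilon(\pi^{(d)})=O(d^{-1/2}),\qquad T_{\pi^{(d)}}(u,u,u)=\big(\tfrac13+o(1)\big)\sum_j u_j^3 . \tag{7}$$

Appendix D shows that $\pi^{(d)}$ nevertheless stays a fixed distance from all standardized Gauss–Wishart laws. It has $d+1$ nearly independent gamma directions, and an exact law has room for only $d$.

## 7 Discussion

The success of quadratic ZV estimators is commonly explained by approximate normality of the posterior. Theorems 1 and 3 show that the relevant reference class is the larger Gauss–Wishart class, and that it cannot be enlarged further. Example 1 shows that the variance reduction can be as large as the inverse sixth power of the distance from this class.

Theorem 1 holds in arbitrary coordinates. Theorems 2 and 3 are proved only in standardized ones, and we do not know the true growth of $C(d)$. The method is also specific to degree two: gradients of quadratics are affine vector fields, and these are closed under brackets. The classification for cubic trial functions remains open.

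## Appendix A: Proof of Theorem 1

### Sufficiency

Let $K$ be the logarithm of (3), and put $u=L_s^{-1}a$. By (F2), $\nabla K(\theta)=(p/\gamma)(s-\theta)^{-1}$. Hence $\langle u\circ(s-\theta),\nabla K(\theta)\rangle$ is constant, and its value at $\theta=0$ is $\langle a,\mu\rangle$. Equivalently,

$$\mathbb E\big[\langle a,X-\mu\rangle e^{\langle\theta,X\rangle}\big]=\mathbb E\big[\langle u\circ X,\theta\rangle e^{\langle\theta,X\rangle}\big].$$

Continue to imaginary $\theta$ and apply Fourier inversion. This gives (2) with $P=\frac12\langle u,x^2\rangle$ and $h=-\langle a,x-\mu\rangle$. The Gaussian factor is handled by ordinary integration by parts, and the identities add over independent factors.

### Necessity

Let $\pi$ be exact, and translate so that $\mu=0$. Choose $P_a$ linear in $a$ and write $\nabla P_a(x)=B_ax+c_a$. Each $B_a$ is symmetric.

**Step 1: the cumulant function.** Put $g(\xi)=\mathbb E[Xe^{i\langle\xi,X\rangle}]=-i\nabla\hat\pi(\xi)$. With the inner product extended bilinearly, (2) gives

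$$\langle a-iB_a\xi,\,g(\xi)\rangle=i\langle c_a,\xi\rangle\hat\pi(\xi).$$

Near $\xi=0$ this linear system for $g$ is invertible. So $\nabla\log\hat\pi$ is rational there, and $\hat\pi$ is analytic near $0$.

Consequently $K(\theta)=\log\mathbb Ee^{\langle\theta,X\rangle}$ is finite near $0$. Let $\Theta$ be the interior of the convex set $\{K<\infty\}$. On $\Theta$ we have $\nabla^2K\succ0$ and, by analytic continuation,

$$\langle a-B_a\theta,\nabla K(\theta)\rangle=\langle c_a,\theta\rangle. \tag{8}$$

**Step 2: a transitive group.** Let $\mathfrak g$ be the Lie algebra generated by the affine vector fields $Y_a(\theta)=a-B_a\theta$. By (8), each $Y_aK$ is affine. This property passes to brackets, so $YK$ is affine for every $Y\in\mathfrak g$.

Let $g_t$ be the flow of such a $Y$. For small $t$ and $\theta$,

$$K(g_t\theta)-K(\theta)=\int_0^t(YK)(g_\tau\theta)\,d\tau$$

is an affine function $\ell_t(\theta)$. Both $e^{K\circ g_t}$ and $e^{K+\ell_t}$ are Laplace transforms of positive measures, and they are finite and equal on an open set. They therefore agree everywhere. So the group $G$ generated by these flows preserves $\Theta$ and acts isometrically for the Riemannian metric $\nabla^2K$.

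Since $Y_a(0)=a$, the orbit of $0$ contains a Riemannian ball about $0$. It then contains a ball of the same radius about each of its points. It is thus open and closed in $\Theta$, and equals $\Theta$. As $G$ normalizes $\mathfrak g$,

$$\{Y(\theta):Y\in\mathfrak g\}=\mathbb R^d\qquad\text{for every }\theta\in\Theta. \tag{9}$$

**Step 3: a vertex.** Let $\mathfrak l$ be the Lie algebra of linear parts of $\mathfrak g$. It is generated by symmetric matrices, so it is closed under transposition. Put $N=\bigcap_a\ker B_a$ and $A=N^\perp$. Then $N$ is the common kernel of $\mathfrak l$, and $\mathfrak l$ preserves $A$.

Every constant field in $\mathfrak g$ lies in $N$. To see this, note that the constant fields form a $B_a$-invariant subspace. Let $v$ be an eigenvector of $B_a$ in that subspace. Since $\partial_vK$ is affine, differentiating (8) twice along $v$ at $0$ gives $\langle B_av,\Sigma v\rangle=0$. So the eigenvalue is zero.

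It follows that $Y(0)_A$ depends only on the linear part $Q$ of $Y$. Call it $b(Q)$. The bracket of affine fields gives

$$b([Q,Q'])=Qb(Q')-Q'b(Q).$$

Such cocycles also occur in [3, 11]. We solve this one by the Casimir argument from Whitehead's lemma.

Let $(Q_j)$ be a Frobenius-orthonormal basis of $\mathfrak l$. Its dual basis for the invariant form $\operatorname{tr}(QQ')$ is $(Q_j^T)$, so the tensor $\sum Q_j\otimes Q_j^T$ is invariant. Hence $\Gamma=\sum Q_jQ_j^T$ commutes with $\mathfrak l$. It is positive definite on $A$. For $v=\sum Q_jb(Q_j^T)$ we get

$$Qv=\sum_j\Big([Q,Q_j]\,b(Q_j^T)+Q_j\,b([Q,Q_j^T])\Big)+\Gamma b(Q)=\Gamma b(Q).$$

Thus $b(Q)=-Qs$, with $s=-\Gamma^{-1}v\in A$. In the variable $y=s-\theta_A$, the flow of $Y$ is $y\mapsto e^{tQ}y$. Taking $Y=Y_a$ gives

$$B_as=a_A. \tag{10}$$

**Step 4: the algebra.** This step adapts the Koecher–Vinberg construction [7, Section III.3]. The set $\mathcal C=\{s-\theta_A:\theta\in\Theta\}$ is open and convex in $A$. It contains $s$ and is a single orbit of the group generated by $e^{\mathfrak l}$.

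Split $\mathfrak l=\mathfrak k\oplus\mathfrak p$ into skew and symmetric matrices. The closure of the group generated by $e^{\mathfrak k}$ is compact. It preserves $\overline{\mathcal C}$ and hence its interior $\mathcal C$. Averaging $s$ over this group gives $e\in\mathcal C$ with $\mathfrak ke=0$. By (9), $\mathfrak pe=A$.

For $B,B'\in\mathfrak p$ we have $[B,B']\in\mathfrak k$, so $BB'e=B'Be$. In particular $Be=0$ forces $B=0$. Each $x\in A$ therefore determines a unique $L_x\in\mathfrak p$ with $L_xe=x$. The product $x\circ y=L_xy$ is commutative and has unit $e$.

For $D\in\mathfrak k$, evaluation at $e$ shows that $[D,L_z]=L_{Dz}$. So $D$ is a skew derivation. It follows that

$$-\langle Dz,z^2\rangle=\langle D(z^2),z\rangle=2\langle Dz,z^2\rangle,$$

and hence $\langle Dz,z^2\rangle=0$. Symmetry of the operators also gives

$$\langle[L_x,L_y]z,w\rangle=\langle y\circ z,x\circ w\rangle-\langle x\circ z,y\circ w\rangle=\langle[L_z,L_w]x,y\rangle. \tag{11}$$

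Taking $D=[L_x,L_y]$ and $w=z^2$ yields $[L_z,L_{z^2}]=0$. Thus $A$ is a Euclidean Jordan algebra. By (F3), $\mathcal C=\Omega_A$ and $L_s$ is invertible on $A$. By (10), $B_a=L_u$ with $u=L_s^{-1}a_A$.

**Step 5: the law.** For $v\in N$ we now have $B_v=0$, so (8) gives $\partial_v\nabla K\equiv\Sigma v$. Differentiating (8) along $v$ shows that $\langle a-B_a\theta,\Sigma v\rangle$ does not depend on $\theta$. Hence $\Sigma v\in N$, and

$$K(\theta)=\tfrac12\langle\theta_N,\Sigma\theta_N\rangle+F(s-\theta_A)$$

for a function $F$ on $\Omega_A$.

With $a=u\circ s$, equation (8) says that $y\circ\nabla F(y)$ is affine in $y$. Pairing with $e$ shows that $\langle y,\nabla F(y)\rangle=\langle\beta,y\rangle+\text{const}$ for some $\beta\in A$.

Put $F_0=F-\langle\beta,\cdot\rangle$. Then $F_0(ty)-F_0(y)$ is independent of $y$, so $\nabla F_0$ is homogeneous of degree $-1$. The affine map $y\circ\nabla F_0(y)$ is therefore a constant $-\lambda$. That is,

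$$\langle L_uy,\nabla F_0(y)\rangle=-\langle u,\lambda\rangle\qquad(u\in A). \tag{12}$$

Each field $y\mapsto L_uy$ sends $F_0$ to a constant, so all iterated brackets of these fields annihilate $F_0$. Since $[[L_u,L_v],L_w]=L_{[L_u,L_v]w}$, equation (12) gives $\langle[L_u,L_v]w,\lambda\rangle=0$. By (11), $L_\lambda$ commutes with every $L_w$.

The eigenspaces of $L_\lambda$ are thus ideals, and $\lambda=\sum\lambda_je_j$, where $e_j$ is the unit of the simple ideal $A_j$. Hence $\nabla F_0=-\sum\lambda_jy_j^{-1}$, and by (F2)

$$F(y)=\langle\beta,y\rangle-\sum_jp_j\log\det y_j+\text{const}.$$

The components of $X+\beta$ are therefore independent. The one in $N$ is Gaussian, and the others have transforms of the form (3). The $p_j$ lie in the set described in (F4), and they are nonzero because $\nabla^2K\succ0$. ∎

## Appendix B: Proof of Theorem 2

Constants in this appendix depend only on $M$. The optimal control variate is an orthogonal projection onto a finite-dimensional space, so optimal polynomials $P_a$ can be chosen linear in $a$. Write

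$$\nabla P_a=B_ax+c_a,\qquad R_a=\langle a,X\rangle+\mathcal LP_a .$$

Then $\mathbb ER_a=0$ and $\|R_a\|_2\le\varepsilon|a|$. With $g$ as in Step 1, (2) gives

$$\mathbb E\big[R_ae^{i\langle\xi,X\rangle}\big]=\langle a-iB_a\xi,g(\xi)\rangle-i\langle c_a,\xi\rangle\hat\pi(\xi). \tag{13}$$

Let $a,u$ be unit vectors. Put $\xi=tu$, divide by $\hat\pi(tu)$, and compare coefficients of $(it)^k/k!$ for $1\le k\le4$. On the left we get $\mathbb E[R_a\,q_k(\langle u,X\rangle)]$, where $q_k$ is a polynomial of degree $k$ with bounded coefficients. This is $O(\varepsilon)$ by Cauchy–Schwarz. In terms of the cumulant tensors $\kappa_k$,

$$\kappa_{k+1}(a,u,\dots,u)=k\,\kappa_k(B_au,u,\dots,u)+\mathbf 1_{\{k=1\}}\langle c_a,u\rangle+O(\varepsilon).$$

Let $\circ$ be the product of $T_\pi=\kappa_3/2$. Because $B_a$ is symmetric, the cases $k=1,2$ give

$$|c_a-a|+\|B_a-L_a\|=O(\varepsilon). \tag{14}$$

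The tensors $\kappa_3$ and $\kappa_4$ have bounded norms. With $u^3=u\circ u^2$, the cases $k=3,4$ therefore give, in turn,

$$\kappa_4(a,u,u,u)=6\langle a,u^3\rangle+O(\varepsilon),\qquad \kappa_5(a,u,u,u,u)=24\langle a,u\circ u^3\rangle+O(\varepsilon). \tag{15}$$

So the quartic map $u\mapsto u\circ u^3$ differs by $O(\varepsilon)$, on the unit ball, from the gradient of $\kappa_5(u,\dots,u)/120$. Restricting the difference to lines, where it is a polynomial of degree four, shows that its Jacobian is also $O(\varepsilon)$.

The Jacobian of a gradient is symmetric. The Jacobian of $u\circ u^3$ is $L_{u^3}+L_uL_{u^2}+2L_u^3$, and subtracting its transpose leaves $[L_u,L_{u^2}]$. Hence $J(T_\pi)=O(\varepsilon)$. ∎

## Appendix C: Proof of Proposition 1

We use three classical facts about finite-dimensional real Jordan algebras, not necessarily unital or Euclidean. First [7, Section II.1],

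$$L_{x^3}=3L_{x^2}L_x-2L_x^3. \tag{16}$$

Second, an algebra whose radical (largest nil ideal) is zero has a unit [17, Chapter IV]. Third, the radical always has a complementary subalgebra [16]. Deducing rigidity from such a splitting is an idea from deformation theory [9].

### First-order deformations

Let $T_0$ be Jordan. Put $N=\{u:L_u=0\}$ and $A=N^\perp$, so that $A$ is the span of all products. If $x^2=0$, then (16) gives $L_x^3=0$, and so $x\in N$. Hence $A$ has no nonzero nilpotents and is a Euclidean Jordan algebra. Write $T_0=\sum_jT^{(j)}$ according to the simple ideals of $A$.

Let $\mathbf J(T)$ denote the map $u\mapsto[L_u,L_{u^2}]$. It is cubic in $T$ and has norm $J(T)$. Let $\mathcal S(N)$ be the space of forms that depend only on the $N$-components of their arguments. Let $Z$ be the span of $\mathcal S(N)$, the $T^{(j)}$, and the infinitesimal rotations

$$(D\cdot T_0)(x,y,z)=-T_0(Dx,y,z)-T_0(x,Dy,z)-T_0(x,y,Dz),\qquad D\text{ skew}.$$

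**Lemma 1.** *The kernel of the derivative $\mathbf J'(T_0)$ is contained in $Z$.*

*Proof.* Let $T_1$ be in the kernel, with product $*$. On $\mathbb R^d\oplus t\mathbb R^d$, where $t^2=0$, extend $x\circ y+t\,(x*y)$ bilinearly over $\mathbb R[t]$. The coefficients of the Jordan identity vanish modulo $t^2$, so this is a Jordan algebra. Its radical is $N\oplus t\mathbb R^d$, with quotient $A$.

By [16] there is a homomorphism $x\mapsto x+\nu(x)+t\phi(x)$ defined on $A$, with $\nu(x)\in N$. At order zero, $\nu$ vanishes on products, so $\nu=0$. At order one,

$$x*y=\phi(x\circ y)-\phi(x)\circ y-x\circ\phi(y)\qquad(x,y\in A).$$

Write $\phi=D|_A+S$, with $D$ skew on $\mathbb R^d$ and $S:A\to A$ symmetric. For $x,y\in A$ and any $z$, the symmetric form $T_2=T_1-D\cdot T_0$ satisfies

$$T_2(x,y,z)=\langle S(x\circ y),z\rangle-T_0(Sx,y,z)-T_0(x,Sy,z).$$

This vanishes for $z\in N$. For $z\in A$, symmetry in $y$ and $z$ gives $T_0(x,y,Sz)=T_0(x,Sy,z)$. So $S$ commutes with every $L_x$ and is scalar on each simple ideal. Hence the restriction of $T_2$ to $A$ is a combination of the $T^{(j)}$.

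Finally, apply (16) in the deformed algebra, with $x\in A$, to a vector $v\in N$. The right side lies in $tA$, and the left side is $t\,(x^3*v)$. Every element of $A$ is a cube by (F2), so $T_1$ vanishes on $A\times N\times N$. So does $D\cdot T_0$. Thus $T_2\in\operatorname{span}(T^{(j)})+\mathcal S(N)$. ∎

### Induction on the dimension

The case $d=0$ is trivial. Suppose the proposition holds below dimension $d$ and fails in dimension $d$. By homogeneity there are forms $T_\ell$ of norm one, at distance $\rho_\ell\in(0,1]$ from the Jordan forms, such that $J(T_\ell)/\rho_\ell^3\to0$. We may assume $T_\ell\to T_0$. Then $T_0$ is Jordan and nonzero, so $\dim N<d$.

Fix a linear complement $Z'$ of $Z$. Consider the map

$$(O,\lambda,h,y)\mapsto O\cdot\Big(\sum_j\lambda_jT^{(j)}+h+y\Big),\qquad O\text{ orthogonal},\ h\in\mathcal S(N),\ y\in Z'.$$

It is a submersion at $(I,\mathbf 1,0,0)$. After rotating $T_\ell$, we can therefore write

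$$T_\ell=\sum_j\lambda_{\ell j}T^{(j)}+h_\ell+y_\ell,\qquad(\lambda_\ell,h_\ell,y_\ell)\to(\mathbf 1,0,0).$$

The first term is a Jordan form on $A$, and $h_\ell$ lives on $N$. Hence

$$\mathbf J(T_\ell)=\mathbf J(h_\ell)+\mathbf J'(T_0)y_\ell+o(\|y_\ell\|). \tag{17}$$

Let $\Pi$ be the operation that replaces $u,v,w$ by their $N$-components in

$$\langle\mathbf J(T)(u)v,w\rangle=\langle u^2\circ v,u\circ w\rangle-\langle u\circ v,u^2\circ w\rangle.$$

It fixes $\mathbf J(h_\ell)$. It annihilates the range of $\mathbf J'(T_0)$, because each of the three products in either term has one of $u,v,w$ as a factor, and $N$ multiplies to zero under $T_0$.

Apply $1-\Pi$ to (17). By Lemma 1, $\mathbf J'(T_0)$ is injective on $Z'$, so $\|y_\ell\|=O(J(T_\ell))$. Then (17) gives $J(h_\ell)=O(J(T_\ell))$.

By induction, $h_\ell$ is within $O(J(T_\ell)^{1/3})$ of a Jordan form $h_\ell'$ on $N$. Since $\sum_j\lambda_{\ell j}T^{(j)}+h'_\ell$ is Jordan, $\rho_\ell=O(J(T_\ell)^{1/3})$. This is a contradiction. ∎

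## Appendix D: Stability

### Characteristic functions

As in Tikhomirov's method [22], we turn the Stein identity into a differential equation for $\hat\pi$. For a symmetric form $T$, a unit vector $u$ and $t\ge0$, put

$$q(t)=t\big\langle u,(I-itL_u)^{-1}u\big\rangle,\qquad\Psi_T(tu)=\exp\Big(-\int_0^tq\Big). \tag{18}$$

Since $L_u$ is symmetric, $\|(I-itL_u)^{-1}\|\le1$ and $\operatorname{Re}q\ge0$.

**Lemma 2.** *Under the hypotheses of Theorem 2, every symmetric form $T$ satisfies*

$$|\hat\pi(\xi)-\Psi_T(\xi)|\le C(M)\,\eta\,|\xi|^2,\qquad\eta=\varepsilon(\pi)+\|T-T_\pi\|.$$

*Proof.* The left side of (13) is at most $\varepsilon|a||\xi|$ in modulus, because $\mathbb ER_a=0$. Bessel's inequality gives $|g|\le1$. Let $L$ refer to $T$. Using (14) and polarization, we obtain

$$(I-iL_\xi)g(\xi)=i\xi\,\hat\pi(\xi)+O(\eta|\xi|).$$

So $h(t)=\hat\pi(tu)$ satisfies $h'=-qh+O(\eta t)$ and $h(0)=1$. Variation of constants and $\operatorname{Re}q\ge0$ give the claim. ∎

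Now let $T$ be Jordan, and decompose $\mathbb R^d=N\oplus\bigoplus A_j$ as in Appendix C. Inserting the spectral decomposition (F2) into (18) gives

$$\Psi_T(\xi)=e^{-|\xi_N|^2/2}\prod_j e^{-i\langle e_j,\xi\rangle}\det(e_j-i\xi_j)^{-\gamma_j}. \tag{19}$$

Call $T$ *regular* if $\gamma_j>n_j/r_j-1$ for every $j$. In that case (19) is the characteristic function of a Gauss–Wishart law. This law is standardized, because $q(t)\sim t$ at zero.

Conversely, if (19) is the characteristic function of a law with a density, then $T$ is regular by (F4). Here the formula for the Laplace transform, valid near zero, extends to $e_j-\Omega_{A_j}$. This is because the Laplace transform of a positive measure is singular at a finite endpoint of its interval of convergence.

The non-regular Jordan forms form a closed set. Indeed, take a convergent sequence $T_\ell$ of them. By (F1), we may assume that an offending ideal is always isomorphic to one simple algebra $V$. Give $V$ its trace inner product. Then there are isometric embeddings $U_\ell:V\to\mathbb R^d$ with

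$$U_\ell x\circ_\ell v=\gamma_\ell^{-1/2}\,U_\ell(x\circ U_\ell^Tv)\qquad(x\in V,\ v\in\mathbb R^d).$$

Evaluating $T_\ell$ at a primitive idempotent shows that $\|T_\ell\|^{-2}\le\gamma_\ell\le n/r-1$. So $U_\ell$ and $\gamma_\ell$ converge along a subsequence, and the limit form has an offending ideal as well.

### Proof of Theorem 3

By Theorem 2 and Proposition 1, there is a Jordan form $T'$ with $\|T'-T_\pi\|\le C\varepsilon^{1/3}$. If $T'$ is regular, Lemma 2 gives (5).

We claim that $T'$ is regular whenever $\varepsilon<\varepsilon_0(d,M)$. Otherwise there are targets $\pi_\ell$ with $\varepsilon(\pi_\ell)\to0$ whose forms $T'_\ell$ are not regular. Along a subsequence, $T'_\ell$ tends to a non-regular Jordan form $T$, and $\pi_\ell$ tends weakly to a law with density at most $M$. By Lemma 2, that law has characteristic function $\Psi_T$. So $T$ is regular, a contradiction.

For $\varepsilon\ge\varepsilon_0$, take $w$ standard Gaussian and use that $d_F\le1$ on standardized laws. ∎

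### Proof of Proposition 2

Let $w$ be a standardized Gauss–Wishart law, and put $\tau=\|T_w\|$. By Theorems 1 and 2 and Lemma 2, the form $T_w$ is Jordan and $\hat w=\Psi_{T_w}$.

A unit maximizer $u$ of $T_w(u,u,u)$ satisfies $u\circ u=\tau u$. By (18), the marginal of $w$ along $u$ is a standardized gamma law of shape $\tau^{-2}$, or normal if $\tau=0$. As $\tau\to\infty$, this marginal tends weakly to a point mass.

*Part 1.* Take $\pi_\delta$ from Example 1, multiplied by a standard Gaussian if $d>2$. Suppose that $d_F(\pi_\delta,w_\delta)=o(\delta)$ along a sequence $\delta\to0$.

The marginals of $w_\delta$ then approach the standard normal law uniformly in the direction, so $\tau\to0$. For $|\xi|\le1$, expansion of the density and of (18) gives

$$\hat\pi_\delta(\xi)=e^{-|\xi|^2/2}\big(1-\tfrac{i\delta}3T_*(\xi,\xi,\xi)\big)+O(\delta^2),$$

$$\hat w_\delta(\xi)=e^{-|\xi|^2/2}\big(1-\tfrac i3T_{w_\delta}(\xi,\xi,\xi)\big)+O(\tau^2).$$

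Hence $\|T_{w_\delta}-\delta T_*\|=o(\delta)+O(\tau^2)$. This forces $\tau=O(\delta)$ and then $T_{w_\delta}/\delta\to T_*$. That is impossible, since the Jordan forms are a closed cone and $J(T_*)=2$. So the distance is at least $c\delta$, while $\varepsilon(\pi_\delta)=O(\delta^3)$.

*Part 2.* By (7), it suffices to exclude $d_F(\pi^{(d)},w_d)\to0$ along a sequence $d\to\infty$. Suppose this happens.

The unit marginals of $\pi^{(d)}$ have variance one and bounded fourth moments, so they stay away from point masses. Hence $\tau$ is bounded. By (15) with $\varepsilon=0$, the unit marginals of $w_d$ have bounded fourth moments too. Taylor's formula for the characteristic functions then gives

$$\|T_{w_d}-T_{\pi^{(d)}}\|\le 3\,d_F(\pi^{(d)},w_d)/t+Ct\qquad\text{for every }t>0,$$

so the left side tends to zero.

On the unit sphere of $\{\sum u_j=0\}$, consider

$$\mathcal U=\{u:3T_{w_d}(u,u,u)>0.9\}.$$

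We have $\sum u_j^3\le\max_ju_j$ on this sphere. By (7), for large $d$ the set $\mathcal U$ lies in the union of the $d+1$ disjoint open caps $\{u_j>0.8\}$. It meets each cap, at the normalized projection of the corresponding coordinate vector. So $\mathcal U$ has at least $d+1$ connected components.

Each component contains a local maximizer of the cubic form. Such a point is a positive multiple of an idempotent $c$. Suppose $c=c_1+c_2$ with nonzero orthogonal idempotents. On unit vectors $\alpha c_1+\beta c_2$ with $\alpha,\beta>0$, the cubic form equals $\alpha^3|c_1|^2+\beta^3|c_2|^2$. By Jensen's inequality this has a strict minimum at $\alpha=\beta$, which contradicts local maximality. So $c$ is primitive.

By (F2), the normalized primitive idempotents of one simple ideal form a connected set on which the cubic form is constant. Each simple ideal therefore accounts for at most one component of $\mathcal U$. There are at most $d$ simple ideals, a contradiction. ∎
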